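\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\journal{}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Optimal Adaptive Parameter Selection for Kernel
Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns an early-stopping rule, due to Lin, that tunes kernel
ridge regression (KRR) by comparing successive estimates. We give a short
proof that the rule attains the optimal learning rates in the $L^2$ norm and
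the kernel norm simultaneously. The proof rests on a deterministic oracle
inequality, and the only concentration result it cites is Bernstein's
inequality in a Hilbert space. It accounts for the dependence of the selected
parameter on the data, and it improves the confidence factor from
$\log^4(8/\delta)$ to $\log^2(8/\delta)$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Kernel ridge regression (KRR) is minimax optimal when its regularization
parameter is matched to the regularity of the target and the capacity of the
kernel \cite{CD07,BM18}. Both are unknown in practice, so the parameter has
to be chosen from the data.

Three families of rules are in use. Hold-out \cite{CY10} estimates the
prediction error on reserved samples. Discrepancy principles \cite{CW21,JM12}
monitor a residual. The Lepskii principle \cite{Lep91} compares estimates
with one another. It was brought to kernel methods in \cite{DPR10}, made
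sensitive to capacity in \cite{LMP20}, and made adaptive to two norms at once
in \cite{BMM19}, where a union bound over the candidates costs a factor
$\log\log n$ for $n$ samples.

Lin \cite{Lin23} proposed adaptive selection with uniform subdivision (ASUS),
which compares only neighbors on the grid $\lambda_k=1/(bk)$. His main
theorem states that ASUS attains the optimal rates with no extra factor in
$n$. Its proof draws on the a-priori rate theorem for KRR, an operator-norm
concentration bound, a noise bound, a two-sided comparison of effective
dimensions and the Cordes inequality. The probabilistic bounds are stated
there for a fixed parameter but are applied at the selected one, a step that
needs further justification. Wang, Chen and Wang \cite{WCW26} recently
treated the analogous rule for random features. They divide the confidence
level among the grid points and obtain the rates up to logarithmic factors.

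The purpose of this paper is to prove Lin's theorem by a shorter route that
imports none of these results. We measure the error in one empirical norm,
attached to one deterministic grid point $\lambda_m$. An oracle inequality in
this norm holds wherever the rule stops, so the empirical and population
operators have to be compared at $\lambda_m$ only. What must be controlled
along the whole grid is the noise. Given the inputs, it is a sum of
independent vectors whose second moment is governed by the empirical
effective dimension, and a combination of the Bernstein and Chebyshev
inequalities bounds it at all grid points with no loss in $n$.

Several ideas come from earlier work. The resolvent identity and the
telescoping sum are those of \cite{Lin23}, and the parameter-dependent norms
are from \cite{BMM19}. Deducing from a test that the bias dominates the
noise, and then using monotonicity of the bias, is familiar from the
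Raus--Gfrerer rule \cite[Section~3]{JM12}. Grouping parameters by the size of
their variance is standard for ordered smoothers; see \cite{Kne94,BY19}.
Concentration of the normalized empirical operator and of its trace follows
\cite{CD07,RCR15}.

\section{Kernel Ridge Regression and Parameter Selection}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with
reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Put
$K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. The sample
$D=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$
on $\mathcal X\times\mathbb R$ with marginal $\rho_X$ and regression function
$f_\rho$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. Define the positive
operators
\[
 L=\int_{\mathcal X}K_x\otimes K_x\,d\rho_X,\qquad
 T=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i}
\]
on $\mathcal H_K$; both have trace at most $\kappa^2$. (They are $L_K$ and
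$L_{K,D}$ in \cite{Lin23}.) The KRR estimate, which minimizes
$\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_K^2$ over $\mathcal H_K$, is
\begin{equation}\label{eq:krr}
 f_{D,\lambda}=(T+\lambda)^{-1}\frac1n\sum_{i=1}^ny_iK_{x_i}.
\end{equation}
The effective dimension and its empirical version are
\[
 \mathcal N(\lambda)=\Tr[L(L+\lambda)^{-1}],\qquad
 \mathcal N_D(\lambda)=\Tr[T(T+\lambda)^{-1}].
\]
We work under the three assumptions of \cite{Lin23}.

\begin{assumption}\label{a1}
We have $\int y^2d\rho<\infty$, and there are $M,\gamma>0$ such that, for
every $x\in\mathcal X$,
\[
 \int\Big(e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}{M}-1\Big)\,d\rho(y|x)
 \le\frac{\gamma^2}{2M^2}.
\]
\end{assumption}

\begin{assumption}\label{a2}
For some $r\in[\frac12,1]$ and $h_\rho\in L^2_{\rho_X}$ we have
$f_\rho=L_K^rh_\rho$, where $L_K$ is the integral operator of $K$ on
$L^2_{\rho_X}$.
\end{assumption}

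\begin{assumption}\label{a3}
For some $s\in(0,1]$ and $C_0\ge1$ we have
$\mathcal N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$.
\end{assumption}

Put $\varepsilon_i=y_i-f_\rho(x_i)$. Expanding the exponential in
Assumption~\ref{a1} gives
\begin{equation}\label{eq:mom}
 \E\big[|\varepsilon_i|^p\,\big|\,x_i\big]\le\tfrac{p!}2\gamma^2M^{p-2},
 \qquad p=2,3,\dots.
\end{equation}
As usual, $\|g\|_\rho=\|L^{1/2}g\|_K$ for $g\in\mathcal H_K$, and
Assumption~\ref{a2} gives
\begin{equation}\label{eq:source}
 f_\rho=L^{r-1/2}g_\rho,\qquad \|g_\rho\|_K\le\|h_\rho\|_\rho,
\end{equation}
with $g_\rho=L_K^{1/2}h_\rho\in\mathcal H_K$.

The a-priori choice $\lambda\asymp n^{-1/(2r+s)}$ yields the optimal rates
$n^{-r/(2r+s)}$ in $\|\cdot\|_\rho$ and $n^{-(r-1/2)/(2r+s)}$ in
$\|\cdot\|_K$ \cite{CD07,BM18}. These serve only as a benchmark here. To
reach them without knowing $r$ and $s$, ASUS uses the computable quantities
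\begin{align*}
 \mathcal W_{D,\lambda}&=\frac1{n\sqrt\lambda}
 +\Big(1+\frac1{\sqrt{n\lambda}}\Big)
 \sqrt{\frac{\max\{\mathcal N_D(\lambda),1\}}n},\\
 \mathcal U_{D,\lambda,\delta}^2&=\frac1{n\lambda}
 \log\Big(1+\frac{8\log(64/\delta)}{\sqrt{n\lambda}}
 \max\{\mathcal N_D(\lambda),1\}\Big),
\end{align*}
and the constant $C_1^*=\max\{(\kappa^2+1)/3,\,2\sqrt{\kappa^2+1}\}$.
Throughout, $\delta\in(0,1)$ and
\[
 \ell=\log(8/\delta)>2,\qquad \sigma=\kappa M+\gamma .
\]

\section{Adaptive Parameter Selection for KRR}

In this section we record the property of KRR on which the rule depends, and
then state the rule and the theorem. Fix $b\in\mathbb N$, and let $n\ge b$ so
that the grid $\lambda_k=1/(bk)$, $1\le k\le n/b$, is not empty. Write
\[
 f_k=f_{D,\lambda_k},\qquad \|g\|_{[k]}=\|(T+\lambda_k)^{1/2}g\|_K,\qquad
 \Delta_k=\|f_k-f_{k-1}\|_{[k-1]}\quad(k\ge2).
\]
With $\xi=\frac1n\sum_i\varepsilon_iK_{x_i}$, the bias and the noise at
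$\lambda_k$ are
\[
 B_k=\lambda_k\|(T+\lambda_k)^{-1/2}f_\rho\|_K,\qquad
 V_k=\|(T+\lambda_k)^{-1/2}\xi\|_K .
\]

\begin{proposition}\label{prop}
If $f_\rho\in\mathcal H_K$, then for every sample
\[
 \|f_k-f_\rho\|_{[k]}\le B_k+V_k\quad(k\ge1),\qquad
 \Delta_k\le\frac{B_k+V_k}{k-1}\quad(k\ge2).
\]
\end{proposition}

The proof is given in Section~\ref{sec:proofs}. Thus a value of $\Delta_k$
that is too large to be caused by noise is evidence of bias. ASUS increases
the regularization parameter until it meets such a value.

\begin{definition}[ASUS \cite{Lin23}]\label{def}
Let $K^*$ be the largest $k\le n/b$ with
$C_1^*\mathcal U_{D,\lambda_k,\delta}\le1/4$, and $K^*=1$ if there is none.
With $C_{US}=32\sqrt2\,b\sigma$, set
\begin{equation}\label{eq:tau}
 \tau_k=C_{US}\lambda_k\mathcal W_{D,\lambda_k}\ell^2
 =\frac{32\sqrt2\,\sigma\ell^2}{k}\,\mathcal W_{D,\lambda_k}.
\end{equation}
Scan $k=K^*,K^*-1,\dots,2$, and let $\hat k$ be the first index with
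$\Delta_k\ge\tau_k$. If there is none, the scan ends at $\hat k=1$. The
selected parameter is $\hat\lambda=\lambda_{\hat k}$.
\end{definition}

The printed form of this definition in \cite{Lin23} has two misprints and one
ambiguity. Remark~\ref{rem:print} lists them and shows that the reading above
is needed for the theorem to be true.

\begin{theorem}\label{thm}
Let $\delta\in(0,1)$ and let Assumptions~\ref{a1}--\ref{a3} hold. With
confidence at least $1-\delta$,
\begin{align}
 \|f_{D,\hat\lambda}-f_\rho\|_\rho
 &\le C_1n^{-\frac r{2r+s}}\log^2\frac8\delta,\label{eq:rho}\\
 \|f_{D,\hat\lambda}-f_\rho\|_K
 &\le C_1n^{-\frac{r-1/2}{2r+s}}\log^2\frac8\delta,\label{eq:K}
\end{align}
where $C_1$ depends only on $\kappa,M,\gamma,b,C_0,s$ and $\|h_\rho\|_\rho$.
\end{theorem}

Theorem~3.3 of \cite{Lin23} asserts these bounds with $\log^4(8/\delta)$, and
therefore follows. The constants of the rule are unchanged, and no lower
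bound on $n$ in terms of $\delta$ is required.

\begin{remark}
The proof works for any thresholds between $\tau_k/\ell$ and $2\tau_k$. Since
$\mathcal W_{D,\lambda}$ decreases and $\lambda\mathcal W_{D,\lambda}$
increases with $\lambda$, this covers the variants of \eqref{eq:tau} with
$\lambda_{k-1}\mathcal W_{D,\lambda_k}$ or
$\lambda_{k-1}\mathcal W_{D,\lambda_{k-1}}$, which also occur in
\cite{Lin23}. With the thresholds $\tau_k/\ell$, the same proof gives
\eqref{eq:rho} and \eqref{eq:K} with the first power of $\log(8/\delta)$.
\end{remark}

\begin{remark}[The printed definition]\label{rem:print}
Nothing in this remark is used in the proof of Theorem~\ref{thm}. In both
examples $b=r=s=1$ and $\delta=1/2$.

(i) Definition~3.2 of \cite{Lin23} has ``min'' for ``max'' in $K^*$. It also
omits the factor $\lambda_k$ from the threshold, although the text and the
proofs there use that factor. Let $\mathcal X$ be a point, $K=1$ and $y=1$.
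Then $f_k=k/(k+1)$, the error is $1/(k+1)$, and $0<\Delta_k\le2/k^2$. With
``min'', the error does not tend to zero. Without the factor $\lambda_k$, the
thresholds are of order $n^{-1/2}$, so the scan stops at $k=O(n^{1/4})$ and
the error is not $O(n^{-1/3})$.

(ii) The printed scan runs down to $k=1$, and returns $K^*$ if it never
stops. The test at $k=1$ involves $\lambda_0=\infty$. Read as a limit, its
left side is infinite unless all the estimates vanish, and this gives
Definition~\ref{def}. The rule in \cite{WCW26} also ends at $k=1$.

If instead one drops that test and falls back on $K^*$, the theorem is false.
Let $\mathcal X=\{0\}\cup\{2^{-j}:j\ge1\}$, $K(x,x')=x\mathbf 1_{x=x'}$ and
$\rho_X(\{x\})=x$, and let $y$ be an independent fair sign. Then $f_\rho=0$.
By Proposition~\ref{prop} and Lemma~\ref{lem:noise}, with probability at
least $15/16$ we have $\Delta_k<\tau_k$ for all $2\le k\le K^*$, and the
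fallback is used. Also $n\lambda_{K^*}=O(\log n)$, because
$\mathcal N_D\le n$. Take $n=4^j$ and $x=2^{-j}$, and let $n_x$ count the
inputs equal to $x$. The unit vector $K_x/\sqrt x$ is an eigenvector of $T$,
so \eqref{eq:krr} gives
\[
 \|f_{K^*}\|_K\ge
 \frac{\big|\sqrt x\sum_{i:x_i=x}y_i\big|}{xn_x+n\lambda_{K^*}} .
\]
As $j\to\infty$, the numerator converges in law to $|N(0,1)|$ and $xn_x\to1$
in probability. Hence $\|f_{K^*}\|_K\ge n^{-1/7}$ with probability tending to
one, which contradicts the rate $n^{-1/6}$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We cite one result, Bernstein's inequality in a Hilbert space
\cite[Theorem~3.3 and its proof]{Pin94}. Let $\zeta_1,\dots,\zeta_n$ be
independent centered random vectors in a separable Hilbert space, with
$\sum_i\E\|\zeta_i\|^p\le\frac{p!}2v\,\Gamma^{p-2}$ for all integers $p\ge2$.
Then
\begin{equation}\label{eq:bern}
 \mathbb P\Big(\Big\|\sum_i\zeta_i\Big\|\ge t\Big)
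 \le2\exp\Big(-\frac{t^2}{2(v+\Gamma t)}\Big),\qquad t>0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $\beta=\lambda_k(T+\lambda_k)^{-1/2}f_\rho$,
$\eta=(T+\lambda_k)^{-1/2}\xi$ and $H=T(T+\lambda_k)^{-1}$. Since
$f_k=(T+\lambda_k)^{-1}(Tf_\rho+\xi)$,
\[
 (T+\lambda_k)^{1/2}(f_k-f_\rho)=\eta-\beta,\qquad
 \lambda_k(T+\lambda_k)^{-1/2}f_k=H\beta+(I-H)\eta .
\]
Both vectors have norm at most $B_k+V_k$, as $0\le H\le I$. The first gives
the first claim. The second gives the second claim, because the resolvent
identity reads
$f_k-f_{k-1}=\frac{\lambda_k}{k-1}(T+\lambda_{k-1})^{-1}f_k$ and
$\lambda_{k-1}>\lambda_k$.
\end{proof}

The theorem follows from three lemmas. The first is the deterministic oracle
inequality.

\begin{lemma}\label{lem:oracle}
If $4V_k\le k\tau_k$ for all $k\le K^*$, then for every $1\le m\le K^*$,
\[
 \|f_{\hat k}-f_\rho\|_{[m]}\le2B_m+V_m+\sum_{k=2}^m\tau_k .
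\]
\end{lemma}

\begin{proof}
Suppose $\hat k\le m$. For $\hat k<k\le m$ we have
$\|f_k-f_{k-1}\|_{[m]}\le\Delta_k<\tau_k$. Sum these inequalities and add
$\|f_m-f_\rho\|_{[m]}\le B_m+V_m$.

Suppose $k:=\hat k>m$. Then $k\ge2$ and
$4V_k\le k\tau_k\le k\Delta_k\le2(B_k+V_k)$, so $V_k\le B_k$. The inequality
$I+T/\lambda_m\le I+T/\lambda_k$ gives both
$\|\cdot\|_{[m]}\le\sqrt{\lambda_m/\lambda_k}\,\|\cdot\|_{[k]}$ and
$\sqrt{\lambda_m/\lambda_k}\,B_k\le B_m$. Hence
\[
 \|f_k-f_\rho\|_{[m]}\le\sqrt{\lambda_m/\lambda_k}\,(B_k+V_k)\le2B_m .
 \qedhere
\]
\end{proof}

The second lemma verifies the hypothesis of the first.

\begin{lemma}\label{lem:noise}
With confidence at least $1-\delta/8$, for all $k\le n/b$,
\[
 V_k\le8\sqrt2\,\sigma\ell\sqrt{\max\{\mathcal N_D(\lambda_k),1\}/n}.
\]
In particular $4V_k\le k\tau_k/\ell\le k\tau_k$.
\end{lemma}

\begin{proof}
Condition on the inputs. Fix $k\le n/b$ and $d\ge1$ with
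$\mathcal N_D(\lambda_k)\le d$. Put
$w_i=n^{-1/2}(T+\lambda_k)^{-1/2}K_{x_i}$ and
$Z=\|\sum_i\varepsilon_iw_i\|_K=\sqrt n\,V_k$. From $n\lambda_k\ge1$ and
$\sum_iw_i\otimes w_i=T(T+\lambda_k)^{-1}\le I$ we get
\[
 \|w_i\|_K\le\kappa,\qquad
 \sum_{i,j}\langle w_i,w_j\rangle_K^2\le\sum_i\|w_i\|_K^2\le d .
\]
We bound $q=\mathbb P(Z\ge8\sigma\ell\sqrt d)$ in two ways. By
\eqref{eq:mom}, inequality \eqref{eq:bern} applies with $v=\sigma^2d$ and
$\Gamma=\sigma\sqrt d$, and gives $q\le2e^{-2\ell}$. Again by \eqref{eq:mom},
$\E Z^2\le\sigma^2d$ and
\begin{align*}
 \operatorname{Var}(Z^2)
 &\le\sum_i\E\varepsilon_i^4\,\|w_i\|_K^4
 +2\gamma^4\sum_{i\ne j}\langle w_i,w_j\rangle_K^2\\
 &\le(12\gamma^2M^2\kappa^2+2\gamma^4)\,d\le2\sigma^4d .
\end{align*}
Chebyshev's inequality thus gives $q\le2/((64\ell^2-1)^2d)\le1/(32d)$. The
geometric mean of the two bounds is
\begin{equation}\label{eq:q}
 q\le e^{-\ell}/(4\sqrt d).
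\end{equation}

For $d=1,2,4,\dots$, apply \eqref{eq:q} to the largest index $k_d\le n/b$
with $\mathcal N_D(\lambda_{k_d})\le d$, when there is one. These indices
depend only on the inputs, and the failure probabilities sum to less than
$e^{-\ell}=\delta/8$. Given $k\le n/b$, choose such a $d$ with
$d/2\le\max\{\mathcal N_D(\lambda_k),1\}\le d$. Then $k\le k_d$, so off the
failure events $V_k\le V_{k_d}\le8\sigma\ell\sqrt{d/n}$.
\end{proof}

The third lemma passes from $T$ to $L$, using concentration at a single grid
point. Put
\[
 A=3bC_0(1+\kappa^2),\qquad c=\frac{s}{256\,bA\,(C_1^*)^2}.
\]

\begin{lemma}\label{lem:design}
Let $m\in\mathbb N$ satisfy $m=1$ or $\ell m^{1+s}\le cn$. Then $m\le K^*$,
and with confidence at least $1-\delta/2$,
\[
 L+\lambda_m\le A(T+\lambda_m),\qquad
 \mathcal N_D(\lambda_k)\le Ak^s\quad(1\le k\le m).
\]
\end{lemma}

\begin{proof}
For $m=1$ everything holds surely, since $\Tr L,\Tr T\le\kappa^2$. Otherwise
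put $\mu=\lambda_m$. Then $n\mu\ge\ell m^s/(bc)\ge1$, so $m\le n/b$. Using
$\mathcal N_D(\mu)\le\kappa^2/\mu\le Am$, $\log(64/\delta)\le2\ell$ and
$\log(1+t)\le t^s/s$, we find
\[
 \mathcal U_{D,\mu,\delta}^2\le\frac{bc}{\ell m^s}\log(1+16\ell Am)
 \le\frac{16Abc}s=\frac1{(4C_1^*)^2}.
\]
Hence $m\le K^*$.

Let $u_i=(L+\mu)^{-1/2}K_{x_i}$ and
\[
 R=(L+\mu)^{-1/2}(T-L)(L+\mu)^{-1/2}
 =\frac1n\sum_i\big(u_i\otimes u_i-\E[u_i\otimes u_i]\big).
\]
The trace and the Hilbert--Schmidt norm of $u_i\otimes u_i$ both equal
$\|u_i\|_K^2$, which is at most $\kappa^2/\mu$ and has mean
$\mathcal N(\mu)$. So \eqref{eq:bern} applies to $R$, in the
Hilbert--Schmidt norm, and to $\Tr R$, with
\[
 v=\frac\Gamma2=\frac{\kappa^2C_0}{n\mu^{1+s}}\le\frac{Abc}\ell
 \le\frac1{16\ell}.
\]
Taking $t=1/2$ shows that $\|R\|_{\HS}\le1/2$ and $|\Tr R|\le1/2$, except
with probability $4e^{-\ell}=\delta/2$.

On this event $L+\mu\le2(T+\mu)$, and so $L+\lambda\le2(T+\lambda)$ for all
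$\lambda\ge\mu$. For such $\lambda$,
\[
 \mathcal N_D(\lambda)\le2\Tr[(L+\lambda)^{-1}T]
 =2\mathcal N(\lambda)+2\Tr[(L+\mu)(L+\lambda)^{-1}R].
\]
Now $(L+\mu)(L+\lambda)^{-1}=\frac\mu\lambda I
+(1-\frac\mu\lambda)L(L+\lambda)^{-1}$ is a convex combination, and
$\|L(L+\lambda)^{-1}\|_{\HS}^2\le\mathcal N(\lambda)$. By the
Cauchy--Schwarz inequality,
$\mathcal N_D(\lambda)\le2\mathcal N(\lambda)
+\max\{1,\sqrt{\mathcal N(\lambda)}\}$.
At $\lambda=\lambda_k$ this is at most $3C_0(bk)^s\le Ak^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\theta=1/(2r+s)$, $m=\lceil cn^\theta/(2\ell)\rceil$ and
$\mu=\lambda_m$. If $m\ge2$, then $m\le cn^\theta/\ell$, so
$m^{1+s}\le m^{2r+s}\le cn/\ell$. Thus Lemma~\ref{lem:design} applies to $m$.
In all cases
\begin{equation}\label{eq:m}
 m\le n^\theta,\qquad \mu\le(2\ell/c)\,n^{-\theta}.
\end{equation}
Work on the events of Lemmas~\ref{lem:noise} and~\ref{lem:design}, which hold
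together with confidence at least $1-\delta$. Below, $C$ denotes constants
depending only on the quantities listed in the theorem.

By Lemma~\ref{lem:design} and \eqref{eq:source},
\[
 B_m\le\sqrt A\,\mu\,\|(L+\mu)^{-1/2}L^{r-1/2}g_\rho\|_K
 \le\sqrt A\,\|h_\rho\|_\rho\,\mu^r .
\]
For $k\le m$ we have $n\lambda_k\ge1$, so
$\mathcal W_{D,\lambda_k}\le3\sqrt{Ak^s/n}$ and
$\tau_k\le C\ell^2k^{s/2-1}/\sqrt n$. Since $V_m\le m\tau_m/4$ and
$\sum_{k\le m}k^{s/2-1}\le2m^{s/2}/s$, Lemma~\ref{lem:oracle} yields, for
$g=f_{\hat k}-f_\rho$,
\[
 \big(\|g\|_\rho^2+\mu\|g\|_K^2\big)^{1/2}=\|(L+\mu)^{1/2}g\|_K
 \le\sqrt A\,\|g\|_{[m]}\le C\big(\mu^r+\ell^2\sqrt{m^s/n}\big).
\]
Finally, $\mu=1/(bm)$ and \eqref{eq:m} give
\begin{align*}
 \|g\|_\rho&\le C\big(\mu^r+\ell^2\sqrt{m^s/n}\big)
 \le C\ell^2n^{-r\theta},\\
 \|g\|_K&\le C\big(\mu^{r-1/2}+\ell^2\sqrt{m^{1+s}/n}\big)
 \le C\ell^2n^{-(r-1/2)\theta}.
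\end{align*}
These are \eqref{eq:rho} and \eqref{eq:K}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CD07} A. Caponnetto, E. De Vito, Optimal rates for the regularized
least-squares algorithm, Found. Comput. Math. 7 (2007) 331--368.

\bibitem{BM18} G. Blanchard, N. M\"ucke, Optimal rates for regularization of
statistical inverse learning problems, Found. Comput. Math. 18 (2018)
971--1013.

\bibitem{CY10} A. Caponnetto, Y. Yao, Cross-validation based adaptation for
regularization operators in learning theory, Anal. Appl. 8 (2010) 161--183.

\bibitem{CW21} A. Celisse, M. Wahl, Analyzing the discrepancy principle for
kernelized spectral filter learning algorithms, J. Mach. Learn. Res. 22
(2021).

\bibitem{JM12} Q. Jin, P. Math\'e, Oracle inequality for a statistical
Raus--Gfrerer type rule, arXiv:1206.3101 (2012).

\bibitem{Lep91} O. V. Lepskii, On a problem of adaptive estimation in
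Gaussian white noise, Theory Probab. Appl. 35 (1991) 454--466.

\bibitem{DPR10} E. De Vito, S. Pereverzyev, L. Rosasco, Adaptive kernel
methods using the balancing principle, Found. Comput. Math. 10 (2010)
455--479.

\bibitem{LMP20} S. Lu, P. Math\'e, S. V. Pereverzev, Balancing principle in
supervised learning for a general regularization scheme, Appl. Comput.
Harmon. Anal. 48 (2020) 123--148.

\bibitem{BMM19} G. Blanchard, P. Math\'e, N. M\"ucke, Lepskii principle in
supervised learning, arXiv:1905.10764 (2019).

\bibitem{Lin23} S.-B. Lin, Adaptive parameter selection for kernel ridge
regression, arXiv:2312.05885 (2023). Statement numbers refer to the arXiv
version.

\bibitem{WCW26} C. Wang, Z. Chen, Y. Wang, Adaptive regularization for random
features: a neighboring early-stopping rule with oracle-rate guarantees,
arXiv:2608.25513 (2026).

\bibitem{Kne94} A. Kneip, Ordered linear smoothers, Ann. Statist. 22 (1994)
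835--866.

\bibitem{BY19} P. C. Bellec, D. Yang, The cost-free nature of optimally
tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517
(2019).

\bibitem{RCR15} A. Rudi, R. Camoriano, L. Rosasco, Less is more: Nystr\"om
computational regularization, Adv. Neural Inf. Process. Syst. 28 (2015).

\bibitem{Pin94} I. Pinelis, Optimum bounds for the distributions of
martingales in Banach spaces, Ann. Probab. 22 (1994) 1679--1706;
arXiv:1208.2200.

\end{thebibliography}
\end{document}
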